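# A Short Proof of Asymptotic Normality for Spatio-Temporal Autoregressions of Matrix-Valued Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of asymptotic normality for the generalized Yule–Walker estimator in both matrix autoregressions of Dou, He, Tiwari and Yao (2025). The fitted residual is no larger than the noise, and it is orthogonal to the fitted Jacobian. These two facts give a convergence rate and a linear expansion, without uniform laws of large numbers, tail inequalities or Hessian calculations. The original statement requires a correction, because two matrices that it assumes invertible are always singular. We prove the corrected theorem under the original growth rates, with an identification condition weaker than the one used in the original proof.

## 1 Introduction

Matrix-valued time series arise when observations carry two labels, such as trading volumes recorded by time of day and by asset. Dou, He, Tiwari and Yao (2025), hereafter DHTY, model such data with a contemporaneous and a lagged bilinear term. Their main result is the asymptotic normality of a generalized Yule–Walker estimator as the dimensions grow. It appears as their Theorem 1 for diagonal coefficients, and as their Theorem 3 for banded matrices with estimated bandwidths.

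The estimator extends those of Dou et al. (2016) and Gao et al. (2019) for vector series, and its normalization comes from Chen et al. (2021). The only proof known to us is that of DHTY. For each model separately, it combines a Fuk–Nagaev inequality, stochastic equicontinuity, a blockwise Hessian calculation and a Berry–Esseen theorem of Sunklodas (1984).

Our proof treats both models together and never expands the fitted residual. Its only probabilistic input is Davydov's covariance inequality. Several ingredients are classical. Obtaining a rate from the minimizing property is standard; see Pakes and Pollard (1989), and Reuvers and Wijler (2021) for error bounds in penalized Yule–Walker estimation. Singular Jacobians are treated by Shapiro (1986) and, for matrix autoregressions, by Hecq et al. (2026). Lemma 2 uses Stein's method in the manner of Tikhomirov (1980) and Bolthausen (1982). The comparison of ratios in Section C follows Gao et al. (2019) and DHTY.

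As printed, the two theorems are vacuous: rescaling the factors of a Kronecker product gives two null directions for the matrices they invert. We remove these directions and make the identification requirement quantitative. The resulting Condition 3 is implied by what the original proof uses (Proposition 2), and it can hold with both dimensions diverging (Section E). Remark 2 states what we do not prove.

Section 2 presents the models and the main theorem. Section 3 deals with estimated bandwidths. The proofs are in the supplementary material that follows.

*Notation.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. The diagonal matrix with diagonal $a$ is $D(a)$. The model may depend on the sample size $n$, but the constants in $\lesssim$ and $\asymp$ do not. Put $N=pq$ and $d=p\vee q$.

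## 2 Spatio-temporal regression with diagonal or banded coefficients

### 2.1 Models

Consider the centred $p\times q$ series
$$X_t=A_0X_tB_0'+A_1X_{t-1}B_1'+E_t .$$
Put $y_t={\rm vec}(X_t)$ and $\varepsilon_t={\rm vec}(E_t)$, and assume $\mathbb E(\varepsilon_ty_{t-1}')=0$. The parameter is $\theta=(a_0,b_0,a_1,b_1)\in\mathbb R^s$.

- In the *diagonal model*, $A_r=D(a_r)W_r$ and $B_r=D(b_r)V_r$ for $r=0,1$, with $W_r$ and $V_r$ known. Set $k=1$.
- In the *banded model*, $a_r$ and $b_r$ list the free entries of $A_r$ and $B_r$, whose bandwidths are $k_A,k_B\ge1$. Set $k=k_A\vee k_B$.

In both models $A_0$ has zero diagonal and $s\lesssim kd$. For $\vartheta\in\mathbb R^s$, define the $N\times2N$ matrix
$$C(\vartheta)=\big(B_0(\vartheta)\otimes A_0(\vartheta),\ B_1(\vartheta)\otimes A_1(\vartheta)\big).$$
This map is homogeneous quadratic. Hence $L(x,v)=C(x+v)-C(x)-C(v)$ is symmetric and bilinear, $L(h,h)=2C(h)$, and
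$$C(\theta+h)-C(\theta)=L(\theta,h)+C(h)=L(\theta+h/2,h).\tag{2.1}$$

A parameter is *normalized* if each $a_r$ has unit length and a positive first nonzero entry. We take $\theta$ to be normalized.

### 2.2 Estimation

Let $\Sigma_j=\mathbb E(y_ty_{t-j}')$ and $\hat\Sigma_j=n^{-1}\sum_{t=j+1}^ny_ty_{t-j}'$. Put $\Gamma=(\Sigma_1',\Sigma_0)'$ and $\hat\Gamma=(\hat\Sigma_1',\hat\Sigma_0)'$. The Yule–Walker equations read $\Sigma_1=C(\theta)\Gamma$.

The estimator $\hat\theta$ is a minimizer of $\|\hat\Sigma_1-C(\vartheta)\hat\Gamma\|^2$ over a compact set $\Theta$, rescaled so that it is normalized. Let $\Theta^*$ consist of the rescaled points of $\Theta$. (If $a_r=0$, replace $a_r$ by the first unit vector and $b_r$ by zero.) The population criterion is
$$Q(\vartheta)=N^{-2}\|\{C(\vartheta)-C(\theta)\}\Gamma\|^2 .$$
The bandwidths are known until Section 3.

### 2.3 Asymptotic properties

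Define the Jacobian $Jv=L(\theta,v)\Gamma$, with adjoint $J^*$, and set
$$U=J^*J,\qquad g_t=J^*(\varepsilon_ty_{t-1}'),\qquad S_n=n^{-1}{\rm Cov}\Big(\sum_{t=2}^ng_t\Big).$$
The blocks $\tilde X$ and $\tilde Z$ of DHTY list entries of the columns of $J$. Thus, up to the order of coordinates, $(U,S_n)$ is their $(U_{\rm diag},S_n)$ or $(U_{\rm band},T_n)$.

The scale directions and the tangent space of the normalization are
$$\mathcal K={\rm span}\{(a_0,-b_0,0,0),(0,0,a_1,-b_1)\},\qquad \mathcal T=\{(u_0,w_0,u_1,w_1):u_r'a_r=0,\ r=0,1\}.$$
They satisfy $\mathbb R^s=\mathcal K\oplus\mathcal T$. Let $\lambda$ be the larger of $1$ and the largest row norm of $\Gamma$, and put $M=(k^3d)^{1/2}$.

**Condition 1.** The process $\{y_t\}$ is strictly stationary with strong mixing coefficients $\alpha(j)$. For some $\kappa\in(0,2)$, the sum $\sum_j\alpha(j)^{\kappa/(4+\kappa)}$ and the $(4+\kappa)$-th absolute moments of the entries of $X_t$ and $E_t$ are uniformly bounded.

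**Condition 2.** The set $\Theta$ has uniformly bounded coordinates and contains a ball of fixed radius centred at $\theta$. In the diagonal model, $W_r$ and $V_r$ have uniformly bounded absolute row and column sums.

**Condition 3.** There is a sequence $\tau=\tau_n\ge1$ such that:

(i) $\|Jv\|\ge\lambda\|v\|/\tau$ for all $v\in\mathcal T$;

(ii) for each fixed $\delta>0$,
$$nk^{-4}\inf\{Q(\vartheta):\vartheta\in\Theta^*,\ \|\vartheta-\theta\|\ge\delta/(\tau M)\}\to\infty .$$

**Condition 4.** (i) For some $\rho\in(2,3]$ with $\beta:=(4+\kappa)(\rho-2)^2/\{2\kappa\rho(\rho-1)\}>1$,
$$\sup_{\|v\|=1}\mathbb E|v'g_t|^\rho=o\{n^{(\beta-1)(\rho-2)/(2\beta+2)}\}.$$

(ii) $v'S_nv\gtrsim\|v\|^2$ for all $v\perp\mathcal K$.

Condition 1 is weaker than Condition 1 of DHTY, which also imposes a stronger tail bound. It gives $\lambda\lesssim\sqrt N$. Condition 2 spells out their assumptions on the weights and the parameter space. Condition 3 quantifies their requirements that $U$ be invertible and that the solution be unique. Condition 4 is parts (i) and (ii) of their Conditions 3 and 7, with the moment bound taken over unit vectors and with $\mathcal K$ removed.

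**Proposition 1.** *Let Conditions 1–3 hold and $k^2\le n$. Then $\lambda\|\hat\theta-\theta\|=O_p(\tau Nn^{-1/2})$ and*
$$\Big\|\sqrt n\,U(\hat\theta-\theta)-\frac1{\sqrt n}\sum_{t=2}^ng_t\Big\|=O_p\big\{(k^5d^9\tau^4/n)^{1/2}\big\}.$$

**Theorem 1.** *Let Conditions 1–4 hold in either model, and let $k^5d^9\tau^4=o(n)$. Then, for every deterministic sequence of unit vectors $u\perp\mathcal K$,*
$$\sqrt n\,u'S_n^{-1/2}U(\hat\theta-\theta)\ \xrightarrow{d}\ \mathcal N(0,1),$$
*where $S_n$ is inverted on $\mathcal K^\perp$. In particular, this holds if $k^5d^{11}=o(n)$ and $\tau^2=O(d)$.*

As in the proofs of DHTY, normality in growing dimension is expressed through scalar projections. The growth assumptions of their Theorems 1 and 3 imply $k^5d^{11}=o(n)$ and $k^3=O(d)$.

It remains to compare the identification conditions. The original proof keeps $Q$ away from zero by a constant independent of $n$ (Section A of its supplement). It also needs a bounded inverse for $U$ (Section B.2 there). After the scale directions are removed, these requirements become
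$$\liminf_{n\to\infty}\ \inf_{\vartheta\in\Theta^*,\,\|\vartheta-\theta\|\ge\delta}Q(\vartheta)>0\ \text{ for all }\delta>0,\qquad v'Uv\gtrsim\|v\|^2\ \text{ on }\mathcal T.\tag{2.2}$$

**Proposition 2.** *(i) Both $U$ and $S_n$ vanish on $\mathcal K$. Hence Conditions 3 and 7 of DHTY never hold as printed.*

*(ii) Let Conditions 1–2 hold and $k^3=O(d)$. Then (2.2) implies that $d$ is bounded and that Condition 3 holds with $\tau=O(1)$.*

Theorem 1 therefore covers every case admitted by (2.2). Section E shows that it also covers cases with $p=q\to\infty$, which (2.2) excludes.

**Remark 1.** For a fixed model, Condition 3 holds if $U$ is positive definite on $\mathcal T$, $\theta$ is the only zero of $Q$ in $\Theta^*$, and the first entries of $a_0,a_1$ are nonzero. This follows from the compactness of $\Theta$ and the continuity of the normalization at rescalings of $\theta$. Uniqueness alone cannot replace Condition 3(ii); see the end of Section E.

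**Remark 2.** Suppose one keeps only the second half of (2.2), together with Condition 3(ii). Then one may take $\tau=\lambda$ up to a constant. The rate $k^5d^{11}=o(n)$ suffices if $\lambda^2=O(d)$, and $k^5d^{13}=o(n)$ always suffices. We do not know whether the exponent 11 is valid for every $\lambda$ under this alternative correction.

## 3 Determination of bandwidth parameters

We first recall the selector of DHTY. For trial bandwidths $l=(l_1,l_2)$, the *window* of row $i$ consists of the positions in row $i$ of $C$ that these bandwidths allow to be nonzero. Let ${\rm RSS}_i(l)$ be the squared distance from row $i$ of $\hat\Sigma_1$ to the span of the rows of $\hat\Gamma$ in this window. Put
$$\Delta_i(l)={\rm RSS}_i(l)-\tfrac12\{{\rm RSS}_i(l_1+1,l_2)+{\rm RSS}_i(l_1,l_2+1)\}.$$
Given $K\ge k$ and $\omega\asymp N/n$, maximize
$$r_i(l)=\frac{\Delta_i(l_1,l_2-1)+\omega}{\Delta_i(l_1,l_2)+\omega}$$
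over $\{1,\dots,K\}^2$. Let $\hat k_B$ be the largest second coordinate of these maximizers over $i\le N$. Then set
$$\hat k_A=\max_{i\le N}\ \arg\max_{1\le j\le K}\frac{\Delta_i(j-1,\hat k_B)+\omega}{\Delta_i(j,\hat k_B)+\omega}.$$

Call $l$ *short* if $l_1<k_A$ or $l_2<k_B$. Let $w_i(l)$ be the part of row $i$ of $C(\theta)$ outside the window. A superscript $\circ$ denotes a population version.

**Condition 5.** Uniformly over $i$ and the short $l$ that enter the procedure:

(i) $\|w_i(l)\|^2/(k_Ak_B\sqrt\omega)\to\infty$;

(ii) $\Delta_i^\circ(l)\asymp\|w_i(l)\|^2$, and the Gram matrix of the rows of $\Gamma$ in the window has smallest eigenvalue $\gtrsim d^{-3}$.

Part (i) follows from Condition 6 of DHTY, because a short window omits a product of two outermost band entries.

Part (ii) replaces their Condition 5. That condition bounds all eigenvalues of a matrix $G'PG$, where $P$ projects onto the columns of some $R$, and it fails whenever $G$ has more columns than $R$. We bound the resulting quadratic form only at $w_i(l)$, which is how their proof uses it. The Gram bound quantifies their full-rank requirement. It remains a real restriction, since the Yule–Walker equations are themselves linear relations among the rows of $\Gamma$. Condition 5 is unnecessary if the bandwidths are known or are chosen by another consistent rule.

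**Theorem 2.** *Let Conditions 1, 2 and 5 hold in the banded model, and let $k^5d^{11}=o(n)$. Then $\mathbb P(\hat k_A=k_A,\hat k_B=k_B)\to1$. Consequently, under these conditions Theorem 1 also applies to the estimator computed with $(\hat k_A,\hat k_B)$.*

This is the range needed for Theorem 3 of DHTY. We make no claim about the wider range in their Theorem 2.

---

# Supplementary material

We use the inequality of Davydov (1968). If $\xi$ and $\xi'$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, and $a,b\in(1,\infty]$ satisfy $1/a+1/b<1$, then
$$|{\rm Cov}(\xi,\xi')|\lesssim\alpha^{1-1/a-1/b}\|\xi\|_{L^a}\|\xi'\|_{L^b},$$
with an absolute constant. Complex variables are handled through their real and imaginary parts.

Put $F=\hat\Gamma-\Gamma$ and
$$Z=\hat\Sigma_1-C(\theta)\hat\Gamma=\frac1n\sum_{t=2}^n\varepsilon_ty_{t-1}'-\frac1n(B_1\otimes A_1)y_ny_n',\qquad\zeta=\|Z\|+\|F\|.$$
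The following two lemmas are proved in Section F.

**Lemma 1.** *Under Conditions 1–2:*

*(a) $\|L(x,v)\Gamma\|\lesssim k\lambda\|x\|\|v\|$. In particular, $\|Jv\|\lesssim\lambda M\|v\|$.*

*(b) $\|L(x,v)\|_{\rm op}\lesssim k\|x\|_\infty\|v\|$, $\ \|C(x)\|_{\rm op}\lesssim k^2\|x\|_\infty^2$, and $\|C(\theta)\|_{\rm op}\lesssim k$.*

*(c) Each entry of $F$ and of $n^{-1}\sum_{t\ge2}\varepsilon_ty_{t-1}'$ has mean square $O(1/n)$. The last term of $Z$ has norm $O_p(kN/n)$. Hence $\zeta=O_p(N/\sqrt n)$ if $k^2\le n$.*

**Lemma 2.** *Fix $\rho\in(2,3]$ and $\beta>1$. For each $n$, let $x_1,\dots,x_n$ be centred real variables with ${\rm Var}(\sum_tx_t)=1$ and mixing coefficients $\lesssim j^{-\mu}$, where $\mu=2\beta\rho(\rho-1)/(\rho-2)^2$. Put $\ell=\max_t\|x_t\|_{L^\rho}$. If $n^{1+(\rho-2)/(\beta+1)}\ell^\rho\to0$, then $\sum_tx_t\xrightarrow{d}\mathcal N(0,1)$.*

## A Proof of Proposition 1

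Write $h=\hat\theta-\theta$ and $H=C(\hat\theta)-C(\theta)$, and let $R=\hat\Sigma_1-C(\hat\theta)\hat\Gamma$ be the fitted residual. By (2.1),
$$H\Gamma=Jh+C(h)\Gamma=Z-R-HF.\tag{A.1}$$

*The residual is small.* By minimality, $\|R\|\le\|Z\|$. Therefore
$$\|H\Gamma\|\le(2+\|H\|_{\rm op})\zeta.\tag{A.2}$$
Lemma 1(b) gives $\|H\|_{\rm op}\lesssim k^2$, so $Q(\hat\theta)=O_p(k^4/n)$. Condition 3(ii) yields $\tau M\|h\|=o_p(1)$. With probability tending to one, $\hat\theta$ is then interior to $\Theta$, and (2.1) gives $\|H\|_{\rm op}\lesssim k\|h\|=o_p(1)$.

Since $\hat a_r$ and $a_r$ are unit vectors, $a_r'(\hat a_r-a_r)=-\|\hat a_r-a_r\|^2/2$. Thus $h$ is within $\|h\|^2$ of $\mathcal T$. Condition 3(i) and Lemma 1(a) now give
$$\|H\Gamma\|\ge\frac\lambda\tau\|h\|-O(\lambda M\|h\|^2)=\frac\lambda\tau\|h\|\{1-o_p(1)\}.$$
Comparison with (A.2) proves $\lambda\|h\|=O_p(\tau N/\sqrt n)$.

*The residual is orthogonal to the fitted Jacobian.* Put $\hat Jv=L(\hat\theta,v)\hat\Gamma$. An interior minimizer satisfies $\langle\hat Jv,R\rangle=0$ for all $v$. Pairing (A.1) with $Jv$ gives the exact identity
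$$v'Uh-\langle Jv,Z\rangle=\langle\hat Jv-Jv,R\rangle-\langle Jv,\,C(h)\Gamma+HF\rangle.\tag{A.3}$$
Here $\hat Jv-Jv=L(h,v)\Gamma+L(\hat\theta,v)F$. By Lemma 1, uniformly over unit vectors $v$, the right side of (A.3) is at most a constant times
$$k(\lambda\|h\|+\zeta)\zeta+\lambda M(k\lambda\|h\|^2+k\|h\|\zeta)\lesssim kM(\lambda\|h\|+\zeta)^2=O_p(kM\tau^2N^2/n).$$
By Lemma 1(a) and (c), $\langle Jv,Z\rangle$ differs from $n^{-1}\sum_{t\ge2}v'g_t$ by $O_p(\lambda MkN/n)$. This is no larger, since $\lambda\lesssim\sqrt N$. Finally, $kMN^2\le(k^5d^9)^{1/2}$. Multiplying by $\sqrt n$ completes the proof. $\square$

## B Proof of Theorem 1

Put $v=S_n^{-1/2}u$, so that $v'S_nv=1$ and $\|v\|\lesssim1$. By Proposition 1, the statistic equals $\sum_tx_t+o_p(1)$, where $x_1=0$ and $x_t=v'g_t/\sqrt n$ for $t\ge2$.

Each $x_t$ is a centred function of $(y_{t-1},y_t)$. Since $\alpha(j)$ is nonincreasing, Condition 1 gives $\alpha(j)\lesssim j^{-(4+\kappa)/\kappa}=j^{-\mu}$. Condition 4(i) gives
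$$\ell^\rho=o\{n^{-\rho/2+(\beta-1)(\rho-2)/(2\beta+2)}\}=o\{n^{-1-(\rho-2)/(\beta+1)}\}.$$
Lemma 2 applies. $\square$

## C Proof of Theorem 2

Put $\nu=k_Ak_B$, and treat the rows $Z_i$ of $Z$ and the vectors $w_i(l)$ as columns. Write $\min\|w_i(l)\|^2=c_n\nu\sqrt\omega$, with the minimum over all $i$ and short $l$. Then $c_n\to\infty$. The growth assumption gives $N^5=o(n)$.

If $l$ is not short, then ${\rm RSS}_i^\circ(l)=0$ and
$$0\le\Delta_i(l)\le{\rm RSS}_i(l)\le\|Z_i\|^2\le\zeta^2=o_p(\sqrt\omega).$$

Now let $l$ be short and $w=w_i(l)$. This vector has $O(\nu)$ nonzero entries, all bounded. Hence $\|w\|^2\lesssim\nu$, and $f=\Gamma'w$ satisfies $\|f\|\lesssim(N\nu)^{1/2}\|w\|$.

Let $P$ and $\hat P$ project onto the spans of the rows of $\Gamma$ and $\hat\Gamma$ in the window. Then
$${\rm RSS}_i^\circ(l)=\|(I-P)f\|^2,\qquad{\rm RSS}_i(l)=\|(I-\hat P)(f+e)\|^2,$$
where $e=F'w+Z_i$ and $\|e\|\le\zeta(1+\|w\|)$. With probability tending to one, both sets of rows have smallest singular value $\gtrsim d^{-3/2}$, because $\zeta=o_p(d^{-3/2})$. Hence
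$$\|\hat P-P\|_{\rm op}\le\|\hat P(I-P)\|_{\rm op}+\|(I-\hat P)P\|_{\rm op}\lesssim d^{3/2}\zeta .$$
It follows that, uniformly in $i$ and $l$,
$$|{\rm RSS}_i(l)-{\rm RSS}_i^\circ(l)|\lesssim d^{3/2}\zeta\|f\|^2+\|f\|\|e\|+\|e\|^2=o_p(\|w\|^2).$$
The last step uses
$$d^{3/2}\zeta N\nu=O_p\{(k^4d^{11}/n)^{1/2}\},\qquad(N\nu)^{1/2}\zeta/\|w\|=O_p\{(N^5/n)^{1/4}\}.$$

Enlarging a window can only reduce $\|w\|$. So, with probability tending to one,
$$\Delta_i(l)+\omega\asymp\|w_i(l)\|^2\quad\text{for all }i\text{ and all short }l.$$
If $l_2>k_B$, then $w_i(l_1,l_2-1)=w_i(l_1,l_2)$. We therefore obtain
$$\max_{l_2<k_B}r_i(l)\lesssim\frac1{c_n\sqrt\omega},\qquad r_i(k_A,k_B)\gtrsim\frac{c_n\sqrt\omega}{\omega+\|Z_i\|^2},\qquad\max_{l_2>k_B}r_i(l)\lesssim1+\frac{\zeta^2}\omega .$$

Since $(1+\zeta^2/\omega)^2\sqrt\omega=O_p(N^{5/2}/\sqrt n)=o_p(1)$, the middle ratio exceeds the third for all $i$ simultaneously. Thus no row selects $l_2>k_B$. For $i=1$, Lemma 1(c) gives $\|Z_1\|^2=O_p(\omega)$, so the middle ratio also exceeds the first. Hence $\hat k_B=k_B$ with probability tending to one.

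On this event, the ratios defining $\hat k_A$ obey the same three bounds for $j<k_A$, $j=k_A$ and $j>k_A$. So $\hat k_A=k_A$ with probability tending to one. When both bandwidths are correct, the estimator coincides with that of Theorem 1. $\square$

## D Proof of Proposition 2

(i) For $v=(a_0,-b_0,0,0)$, the second block of $L(\theta,v)$ is zero and the first is $B_0\otimes A_0-B_0\otimes A_0=0$. The other generator of $\mathcal K$ is treated in the same way. Hence $Jv=0$, $Uv=0$ and $v'g_t=0$ on $\mathcal K$.

(ii) Let $v$ be a coordinate vector in the $b_1$ block. For small fixed $\delta$, we have $\theta+\delta v\in\Theta^*$ and
$$C(\theta+\delta v)-C(\theta)=\delta L\big((0,0,a_1,0),v\big).$$
Lemma 1(a) gives $Q(\theta+\delta v)\lesssim k^2\lambda^2/N^2\lesssim k^2/N\lesssim d^{-1/3}$. So the first half of (2.2) forces $d$ to be bounded, and with it $k$, $\lambda$ and $M$. The second half then gives Condition 3(i) with a constant $\tau$, and the first half gives Condition 3(ii). $\square$

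## E An example with diverging dimensions

Take the diagonal model with $p=q=d\ge3$ and $d^9=o(n)$. Let $V_0=V_1=W_1=I$, and let $(W_0x)_m=x_{m+1}$, with indices modulo $d$. Let the entries of the $E_t$ be independent standard normal variables, and let $\Theta=[-2,2]^s$. Writing $e_m$ for coordinate vectors, choose
$$a_0=e_1,\qquad a_1\propto e_2+d^{-1/2}\mathbf 1,\qquad b_0=b_1=\mathbf 1/4 .$$
Every entry of $a_1$ is at least $1/(2\sqrt d)$, and its second entry is at least $1/2$.

The columns of $X_t$ are independent autoregressions with coefficient matrix $\Phi=(I+e_1e_2'/4)D(a_1)/4$, and $\|\Phi\|_{\rm op}<1/2$. So the eigenvalues of $\Sigma_0$ are $\asymp1$, and $\lambda\asymp1$. For jointly Gaussian families, the strong mixing coefficient is at most the largest canonical correlation (Kolmogorov and Rozanov, 1960). Hence $\alpha(j)\lesssim2^{-j}$, and Conditions 1–2 hold.

Perturb the arrays $a_rb_r'$ by matrices $P_r$. Row $(m,j)$ of $C(\theta)\Gamma$ changes by a vector whose norm is comparable to $\|P_{0,mj}\Phi'e_{m+1}+P_{1,mj}e_m\|$. Since $\Phi_{m+1,m}=0$ and $\Phi_{mm}=a_{1,m}/4$, the total squared change is at least a constant times
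$$\|e_1'P_0\|^2+d^{-1}\|P_0\|^2+\|P_1\|^2.\tag{E.1}$$

For $v=(u_0,w_0,u_1,w_1)\in\mathcal T$, take $P_r=u_rb_r'+a_rw_r'$. Then $\|P_r\|^2=d\|u_r\|^2/16+\|w_r\|^2$ and $e_1'P_0=w_0'$. Thus $\|Jv\|\gtrsim\|v\|$, which is Condition 3(i) with constant $\tau$.

For $\vartheta=(\bar a_0,\bar b_0,\bar a_1,\bar b_1)\in\Theta^*$, take $P_r=\bar a_r\bar b_r'-a_rb_r'$. Projecting orthogonally to $\bar a_r$ gives
$$\min_\pm\|a_r\pm\bar a_r\|\le\sqrt2\,\|P_r\|/\|b_r\|\le6\|P_r\|/\sqrt d .$$
If $\|P_r\|<1/12$, the sign convention forces the minus sign, and then $\|\bar b_r-b_r\|\le3\|P_r\|$. By (E.1), $Q(\vartheta)\gtrsim d^{-5}\min(1,\|\vartheta-\theta\|^2)$. This proves Condition 3(ii).

The $g_t$ are martingale differences, so $v'S_nv\asymp\|Jv\|^2$. A vector $v\perp\mathcal K$ has a $\mathcal T$-component of norm at least $\|v\|$, so Condition 4(ii) holds. For unit $v$, Gaussian moment bounds give $\mathbb E|v'g_t|^3\lesssim\|Jv\|^3\lesssim d^{3/2}=o(n^{1/6})$. This is Condition 4(i) with $\rho=3$, $\kappa=4/23$ and $\beta=2$. Theorem 1 therefore applies.

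Finally, fix $d$. The coordinate $a_{0,d}$ is zero, so the corresponding linear functional vanishes on $\mathcal K=\ker U$. By Theorem 1, $\mathbb P(\hat a_{0,d}<0)\to1/2$. Now relabel the rows cyclically so that row $d$ comes first. Uniqueness and Conditions 1, 2, 3(i) and 4 are unaffected. However, the sign convention now reverses $(\hat a_0,\hat b_0)$ with probability tending to $1/2$. Since $U(a_0,b_0,0,0)\ne0$, asymptotic normality fails. So uniqueness cannot replace Condition 3(ii).

## F Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) Row $(i,j)$ of $B\otimes A$ has $\ell_1$-norm $\|A_{i\cdot}\|_1\|B_{j\cdot}\|_1$. In both models $\sum_i\|A_r(x)_{i\cdot}\|_1^2\lesssim k\|x\|^2$, and likewise for $B_r(x)$. Apply the triangle inequality to each row of $L(x,v)\Gamma$ and sum the squares. The bound for $J$ follows from $\|\theta\|^2\lesssim kd$.

(b) Both $A_r(x)$ and $B_r(x)$ have operator norm $\lesssim\min(\|x\|,k\|x\|_\infty)$. The operator norm is multiplicative over Kronecker products. For $C(\theta)$, use $\|a_r\|=1$.

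(c) Up to a bias of order $1/n$, each entry is an average of centred products with bounded $(2+\kappa/2)$-th moments. By Davydov's inequality, their covariances at lag $j\ge2$ are $\lesssim\alpha(j-1)^{\kappa/(4+\kappa)}$, which is summable. The last term of $Z$ has norm $\lesssim k\|y_n\|^2/n$. $\square$

**Proof of Lemma 2.** Put
$$m=\big\lceil n^{(\rho-2)/\{(\beta+1)(\rho-1)\}}\big\rceil,\qquad\gamma=\mu(1-2/\rho)>4 .$$
Then $m^{-\gamma}\le1/n$ and $nm^{\rho-1}\ell^\rho\to0$. Since $m\le n$, also $m\ell\to0$. Let $Y=\sum_tx_t$ and $\varphi(z)=\mathbb Ee^{\mathrm izY}$, with $z$ in a bounded interval. Write $T_{t,j}=\sum_{|t'-t|\le j}x_{t'}$.

Suppose $\xi$ is a function of the $x_{t'}$ with $|t'-t|\le j$. Then
$$\big|{\rm Cov}\big(\xi,e^{\mathrm iz(Y-T_{t,j+m})}\big)\big|\lesssim m^{-\gamma}\|\xi\|_{L^{\rho/2}}\le\|\xi\|_{L^{\rho/2}}/n.\tag{F.1}$$
To see this, centre $\xi$ and split the exponential into its past and future factors $\phi_-$ and $\phi_+$. The covariance equals ${\rm Cov}(\phi_-\xi,\phi_+)+{\rm Cov}(\phi_-,\xi)\mathbb E\phi_+$, and Davydov's inequality bounds both terms.

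Write $T=T_{t,m}$. The bound $|1-e^{-\mathrm ix}-\mathrm ix|\lesssim|x|^{\rho-1}$, Hölder's inequality and (F.1) with $\xi=x_t$ give
$$\mathbb E(x_te^{\mathrm izY})=\mathrm iz\,\mathbb E(x_tTe^{\mathrm izY})+O(\ell/n+m^{\rho-1}\ell^\rho).$$
Similarly, $|e^{\mathrm izT_{t,2m}}-1|\lesssim|T_{t,2m}|^{\rho-2}$ and (F.1) with $\xi=x_tT$ give
$$\mathbb E(x_tTe^{\mathrm izY})=\mathbb E(x_tT)\varphi(z)+O(m\ell^2/n+m^{\rho-1}\ell^\rho).$$
Since ${\rm Var}(Y)=1$, Davydov's inequality also gives
$$\Big|1-\sum_t\mathbb E(x_tT_{t,m})\Big|\lesssim n\ell^2m^{1-\gamma}\le m\ell^2 .$$
Summing over $t$, we find $\varphi'(z)=-z\varphi(z)+o(1)$ uniformly on bounded intervals. Integrating $\{e^{z^2/2}\varphi(z)\}'=o(1)$ from zero yields $\varphi(z)\to e^{-z^2/2}$. $\square$
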